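# Normalized spectral clustering on the core of a sparse stochastic blockmodel: a discontinuous phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering of a sparse network is often preceded by two steps: low-degree nodes are removed, and the adjacency matrix is normalized by the degrees. We determine when this works for stochastic blockmodels whose classes share a fixed expected degree $d$. Without normalization, the leading eigenvectors of every $k$-core are asymptotically uncorrelated with the classes. With normalization the same is true of the 2-core, but for every $k\ge3$ there is a sharp threshold in the signal strength, which we identify. Below the threshold the nontrivial leading eigenvectors localize on nodes of degree $k$. Above it their correlation with the classes is at least a positive constant, however close the signal is to the threshold. The transition is therefore discontinuous. On the deepest core, the threshold is within a factor $1+o(1)$ of the Kesten–Stigum threshold as $d\to\infty$.

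## 1. Introduction

Spectral clustering represents each node of a network by its entries in a few leading eigenvectors, and then clusters these points. The eigenvectors may come from the adjacency matrix $A$ or from the normalized matrix $\tilde A=D^{-1/2}AD^{-1/2}$, where $D$ is the diagonal matrix of degrees.

Sarkar and Bickel [22] asked why the second choice tends to be better. For blockmodels with degrees growing faster than $\log n$, they showed that it reduces the within-class variance by a constant factor over a wide range of parameters.

Their data show a much larger effect. On the political blogs network, the normalized and unnormalized methods misclassify 50% and 40% of the nodes. After nodes of degree one are removed, the rates are 4% and 37%. Neither step achieves much alone, while the two together nearly solve the problem. Their theory does not cover this, because its graphs have no nodes of small degree.

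We analyze the combination of the two steps at bounded degree. We remove nodes of degree less than $k$ until none remain, which leaves the *$k$-core*, and we use no other regularization. Normalization then decides whether the leading eigenvectors are correlated with the classes at all.

For $k\ge3$, the uninformative spectrum of $\tilde A$ ends at
$$\rho=\frac{2\sqrt{k-1}}{k},$$
whatever the average degree. This edge is created by rare patches in which every node has degree $k$. A class eigenvalue $\nu$ produces an eigenvalue beyond the edge exactly when $|\nu|$ exceeds a threshold $\nu_c(k,d)$, and the correlation of the eigenvector with the classes jumps there.

For large $d$,
$$\nu_c(k,d)\sim\frac{\sqrt{k-1}}{k}\Big(1+\sqrt{1-k/d}\Big).$$
For $k=3$ this tends to $2\sqrt2/3$, so light pruning works only near the completely associative and completely dissociative models. These are also the models in which [22] found the largest variance reduction. For $k\sim d$ it is $d^{-1/2}$, the limit for all algorithms in the symmetric two-class model.

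A caution is in order. The patches that create the edge are very rare when $d$ is much larger than $k$, so the failure below $\nu_c$ may be visible only in very large networks.

## 2. Preliminaries and previous work

**Definition 2.1 (A sparse blockmodel).** Labels $z_1,\dots,z_n\in\{1,\dots,K\}$ are independent with law $\pi$, where every $\pi_a>0$. Given the labels, each pair $u\ne v$ is joined independently with probability $B_{z_uz_v}/n$. The symmetric matrix $B$ is fixed and satisfies $\sum_bB_{ab}\pi_b=d$ for every $a$.

The transition matrix $T_{ab}=B_{ab}\pi_b/d$ has real eigenvalues $\nu_1=1,\nu_2,\dots,\nu_K$. We assume $|\nu_j|<1$ for $j\ge2$. Let $\varphi_1\equiv1,\varphi_2,\dots,\varphi_K$ be corresponding eigenfunctions, orthonormal in $L^2(\pi)$, and put $\sigma_j(u)=\varphi_j(z_u)$.

From now on $A$, $D$, $\tilde A$, the degrees $d_u$ and the vectors $\sigma_j$ refer to the $k$-core, which has $N$ nodes. Limits in $n$ are in probability, and "w.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $n$.

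### 2.1. The core and its local limit

Write $\mathrm{Po}(x)$ for a Poisson variable with mean $x$. Throughout we assume
$$d>d_k^*:=\inf_{x>0}\frac{x}{P(\mathrm{Po}(x)\ge k-1)}.$$
This is the threshold for the appearance of a giant $k$-core [19]. Let $\xi$ be the largest solution of $\xi=d\,P(\mathrm{Po}(\xi)\ge k-1)$.

For $i=0,1,2$, let $Z_i$ be distributed as $i+\mathrm{Po}(\xi)$ conditioned to be at least $k$. Then $Z_1$ and $Z_2$ have the law of $Z_0$ biased by $Z_0$ and by $Z_0(Z_0-1)$, respectively. Put
$$\kappa=E(Z_1-1)=d\,P(\mathrm{Po}(\xi)\ge k-2).$$

Let $\mathcal T$ be the random tree whose root $o$ has degree $Z_0$ and whose other nodes have independent degrees distributed as $Z_1$. Given $\mathcal T$, label it by the Markov chain $T$ started from $\pi$. Writing $|v|$ for the depth of $v$, we have
$$E[\sigma_i(o)\sigma_j(v)\mid\mathcal T]=\mathbf 1\{i=j\}\,\nu_j^{|v|}.\tag{2.1}$$

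**Lemma 2.2.** Let $k\ge2$. Then $N/n\to P(\mathrm{Po}(\xi)\ge k)>0$. Let $f(u)$ depend on the labeled ball of fixed radius around $u$ in the core, and be bounded by a polynomial in the size of that ball. Then $N^{-1}\sum_uf(u)\to Ef(o)$.

*Proof.* The blockmodel converges locally to the Poisson($d$) Galton–Watson tree labeled by $T$, and its ball sizes have bounded moments [4].

Call a node of that tree *persistent* if it is the root of an infinite $(k-1)$-ary tree of descendants. This has probability $\xi/d$. Riordan [20] proves that $N/n$ converges to the probability that the root has at least $k$ persistent children, provided this probability is continuous under rescaling of $B$. That condition holds for $d>d_k^*$.

The nodes surviving $s$ rounds of deletion form a locally determined set containing the core, and its limiting density decreases to the same probability as $s\to\infty$. Hence the local limit of the core is the core of the limiting tree, conditioned to contain the root. By Poisson thinning this is $\mathcal T$. The moment bounds give uniform integrability. ∎

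### 2.2. The quality metric

As in [22], eigenvalues are ordered by decreasing absolute value. Let $\Pi_L$ project onto the first $L$ eigenvectors, and put
$$Q_j(L)=\|\Pi_L\sigma_j\|^2/N.$$
For two classes of equal size, the squared distance between the class centers in the spectral representation is $(4Q_2(L)+o_P(1))/N$. The total variance of the representation is at most $L/N$. Thus $Q_2(L)\to0$ means that the centers merge on the natural scale. A positive limit means that the within-class variance is at most a constant multiple of their squared distance.

We call a unit vector *localized* if a set of $o_P(n)$ nodes carries $1-o_P(1)$ of its squared norm.

### 2.3. Previous work

The comparison in [22] was refined through central limit theorems by Tang and Priebe [23] and by Park and Hao [18]. Exact recovery with normalized matrices is treated in [9]. All of these results require growing degrees.

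At bounded degree, dangling trees damage the spectrum of $\tilde A$ [13, 24]. Coja-Oghlan [6] showed that a suitable large subgraph of an Erdős–Rényi graph has nontrivial normalized eigenvalues $O(d^{-1/2})$. Le, Levina and Vershynin [15] proved concentration after regularization. Such bounds give sufficient conditions for clustering, but they do not locate a threshold.

The Kesten–Stigum threshold $d\nu^2=1$ is attained by other matrices, including the nonbacktracking matrix [5] and the Bethe Hessian [11, 21]. The closest rigorous work is that of Dong and McKenzie [11]. They locate Bethe Hessian outliers by balancing the growth of Green's function weights on the limiting tree against the decay of label correlations. Our equation for the outliers follows the same principle.

Their bound on the number of outliers comes from the nonbacktracking spectrum and applies at Bethe Hessian parameter $\sqrt d$. We need the parameter $\sqrt{k-1}<\sqrt\kappa$, on the core, where that argument does not apply. Positivity up to low rank at small parameters was predicted for the unpruned graph in [7].

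With one class and regular degrees, the edge $\rho$ is Friedman's theorem [12]. Normalized spectra of irregular configuration models without classes are studied in [10].

Kawamoto and Kabashima [14] used nonrigorous methods of statistical physics to describe a competition between informative and localized eigenvectors. Bocchi et al. [3] showed that a thin spectral edge makes the overlap jump in spiked matrix models. We prove both phenomena for the pruned blockmodel.

Section 3 states the results. Section 4 treats the two cases that have no threshold. Sections 5 and 6 analyze the uninformative and informative parts of the spectrum.

## 3. Main results

Let $k\ge3$ and $\lambda\ge\rho$. Let $g=g(\lambda)$ be the solution, obtained by iteration from zero, of the distributional equation
$$g\overset{d}{=}\Big(\lambda Z_1-\sum_{i=1}^{Z_1-1}g_i\Big)^{-1},\qquad\text{and put}\qquad V=\lambda Z_2-\sum_{i=1}^{Z_2-2}g_i .$$
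Here the $g_i$ are independent copies of $g$, independent of the degrees.

Write $[V_1,\dots,V_\ell]$ for the determinant of the tridiagonal matrix with diagonal $V_1,\dots,V_\ell$ and off-diagonal entries $-1$. For independent copies $V_i$ of $V$, define
$$a_\ell(\lambda)=E\frac1{[V_1,\dots,V_\ell]},\qquad \Gamma(\lambda)=\kappa\lim_{\ell\to\infty}a_\ell(\lambda)^{1/\ell},\qquad \nu_c=\frac1{\Gamma(\rho)}.$$

Section 6 shows that the limit exists, and that stopping at $\ell$ changes it by a factor of at most $2^{1/\ell}$. It also shows that $\Gamma$ is continuous and strictly decreasing on $[\rho,1]$, with $\Gamma(1)=1$. For $\nu_c<\nu\le1$, define $\Lambda(\nu)\in(\rho,1]$ by
$$\nu\,\Gamma(\Lambda(\nu))=1,$$
and set $\Lambda(-\nu)=-\Lambda(\nu)$.

**Theorem 3.1 (The threshold).** Let $k\ge3$, $d>d_k^*$ and $J=\{j:|\nu_j|>\nu_c\}$. The following hold for $\tilde A$.

(a) The first $|J|$ eigenvalues converge, as a multiset, to $\{\Lambda(\nu_j):j\in J\}$. Every later eigenvalue of fixed index converges in absolute value to $\rho$.

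(b) There is a function $q:(\nu_c,1]\to(0,1]$, depending only on $k$ and $d$, such that $Q_j(|J|)\to q(|\nu_j|)$ for $j\in J$, and $Q_j(|J|)\to0$ for $j\notin J$.

(c) Suppose that no $|\nu_j|$ equals $\nu_c$. Then every eigenvector of fixed index greater than $|J|$ is localized on nodes of degree $k$. In particular, the limits in (b) hold for $Q_j(L)$ for every fixed $L\ge|J|$.

**Theorem 3.2 (The jump).** For every $k\ge3$ and $d>d_k^*$,
$$\inf_{\nu_c<\nu\le1}q(\nu)>0 .$$

**Theorem 3.3 (The size of the threshold).** We always have $d^{-1/2}<\kappa^{-1/2}<\nu_c\le\rho$. As $d\to\infty$, uniformly over all $k\ge3$ with $d_k^*<d$,
$$\nu_c=(1+o(1))\,\frac{\sqrt{k-1}}{k}\Big(1+\sqrt{(1-k/d)_+}\Big).$$
For the largest such $k$, we have $d\nu_c^2\to1$.

The next statement shows that normalization and pruning beyond degree one are both needed.

**Proposition 3.4.** Fix $L$ and $j\ge2$. Then $Q_j(L)\to0$ for the unnormalized matrix $A$ of the $k$-core, for every $k\ge2$. The same holds for the normalized matrix $\tilde A$ of the 2-core.

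We spell out the consequences for two equally likely classes, with edge probabilities $d(1+\nu)/n$ within classes and $d(1-\nu)/n$ across them. No algorithm beats random guessing in this model when $d\nu^2\le1$ [16]. Errors are counted on the core, up to exchanging the labels.

**Corollary 3.5.** In this model, let $k\ge3$ and let $\tilde u_1,\tilde u_2$ be the leading eigenvectors of $\tilde A$.

(i) If $|\nu|<\nu_c$, an optimal 2-means partition of the rows of $(\tilde u_1,\tilde u_2)$ has error $1/2-o_P(1)$.

(ii) If $|\nu|>\nu_c$, randomized rounding of $\tilde u_2$ has error at most $(1-q(|\nu|))/2+o_P(1)$. For every $\varepsilon>0$ and all large $d$, this applies whenever $d\nu^2>1+\varepsilon$, on taking the largest $k$ with $d_k^*<d$.

(iii) If $k$ and $|\nu|>\rho$ are fixed, the error of 2-means tends to zero as $n\to\infty$ and then $d\to\infty$.

## 4. The cases with no threshold

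The following two lemmas hold for all $k\ge2$, with $\rho=1$ when $k=2$.

**Lemma 4.1.** Let $b\in\{0,1/2\}$. For every continuous $f$,
$$N^{-1}(D^b\sigma_i)^Tf(\tilde A)D^b\sigma_j\to\mathbf 1\{i=j\}\int f\,d\mu^b_{\nu_j}.$$
Here $\mu^b_\nu$ is the finite measure on $[-1,1]$ whose $p$th moment is
$$E\sum_{v\in\mathcal T}(d_od_v)^b\,\tilde A^p(o,v)\,\nu^{|v|}.\tag{4.1}$$
The measure $\mu^b_{-\nu}$ is the reflection of $\mu^b_\nu$.

*Proof.* For monomials this follows from Lemma 2.2 and (2.1). Since $\|\tilde A\|\le1$, polynomial approximation gives the general case. The last claim holds because $\tilde A^p(o,v)=0$ unless $p$ and $|v|$ have the same parity. ∎

**Lemma 4.2.** For fixed $L$, the $L$th largest eigenvalue of $\tilde A$ is at least $\rho-o_P(1)$.

*Proof.* The normalized adjacency operator of the $k$-regular tree has spectrum $[-\rho,\rho]$. So for each $\varepsilon>0$, some vector supported on a ball of finite radius $s$ has Rayleigh quotient above $\rho-\varepsilon$.

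By Lemma 2.2, a positive fraction of nodes have a $k$-regular tree as their ball of radius $2s+2$. Choose $L$ of them at mutual distances greater than $2s+1$. Place a copy of the vector at each, and apply the minimax principle. ∎

*Proof of Proposition 3.4.* Since $Z_0$ is unbounded, for each fixed $s$ there are w.h.p. $L$ nodes of degree at least $s$ at mutual distances greater than three. Their stars show that the $L$th largest eigenvalue of $A$ is at least $\sqrt s$. Thus each of the first $L$ eigenpairs $(\lambda,x)$ has $|\lambda|\to\infty$, and
$$\langle x,\sigma_j\rangle^2\le\|A\sigma_j\|^2/\lambda^2=o_P(N).$$

For $k=2$, Lemma 4.2 shows that the first $L$ eigenvalues of $\tilde A$ tend to one in absolute value. Let $X_p$ be simple random walk on $\mathcal T$ started at $o$. By (4.1), the $p$th moment of $\mu^0_{\nu_j}$ is at most $E[\sqrt{d_o}\,|\nu_j|^{|X_p|}]$ in absolute value. Since $\mathcal T$ is infinite, $|X_p|\to\infty$ in probability, and this bound tends to zero. Hence $\mu^0_{\nu_j}(\{-1,1\})=0$, and Lemma 4.1 finishes the proof. ∎

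## 5. Analysis of the uninformative spectrum

From here on $k\ge3$. Put
$$t=(k-1)^{-1/2},\qquad c_0=\rho-t=t(k-2)/k,\qquad w_j=\frac{D^{1/2}\sigma_j}{(\sum_ud_u)^{1/2}}.$$

**Proposition 5.1.** For either sign, uniformly in $x\in\mathbb R^N$,
$$\pm x^T\tilde Ax\le(\rho+o_P(1))\|x\|^2-\frac{c_0}{k+1}\sum_{u:\,d_u>k}x_u^2+\sum_{j:\,\pm\nu_j>0}\langle x,w_j\rangle^2 .$$

We prove this by inserting the edges one at a time and tracking an exponential potential. This is in the spirit of matrix martingale bounds [1, 17] and of the barrier method [2]. The main point is that one insertion acts on the negative eigenspace of a compensated Bethe Hessian like a very small perturbation with mean zero.

### 5.1. Inserting one edge

Let $r=\pm\sqrt{k-1}$ and $\tau=r^2-1=k-2$. For an edge set $\mathcal E$ on at most $n$ nodes, the Bethe Hessian $H_{\mathcal E}$ is defined by
$$x^TH_{\mathcal E}x=\tau\|x\|^2+\sum_{uv\in\mathcal E}h_{uv}(x),\qquad h_{uv}(x)=x_u^2+x_v^2-2rx_ux_v .$$
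We need two elementary facts.

First, $\tau x_v^2+h_{uv}(x)=(rx_v-x_u)^2$. Suppose $x$ is supported on a set whose induced components each have at most one cycle. Orient the induced edges so that each node has at most one incoming edge. Edges leaving the set contribute nonnegative terms, so
$$x^TH_{\mathcal E}x\ge\tau\sum_{\text{roots }v}x_v^2\ge0,\tag{5.1}$$
where one root may be chosen freely in each tree component.

Second, for all vectors $y,z$,
$$\tau(z_u^2+z_v^2)+h_{uv}(y+z)\ge-\frac{2\tau}{r}\,y_uy_v.\tag{5.2}$$
To see this, use the coordinates $y_\pm=(y_u\pm y_v)/\sqrt2$, and similarly $z_\pm$. The left side is the sum over both signs of $\tau z_\pm^2+(1\mp r)(y_\pm+z_\pm)^2$. The coefficient of $z_\pm^2$ is $r(r\mp1)>0$, and the minimum over $z_\pm$ is $\mp(\tau/r)y_\pm^2$.

Fix $\eta>0$ and set
$$R=\lceil(\log n)^{2/3}\rceil,\qquad\omega=\exp\{-(\log n)^{1/7}\}.$$
Call $M=H_{\mathcal E}+F$ *tame* if:

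- $\mathcal E$ has maximum degree at most $\log n$;
- $F$ is symmetric, with entries at most $n^{-0.8}$ in absolute value;
- the absolute row sums of $F$ are at most $(\log n)^3$.

Let $\mathsf P$ be the spectral projection of $M$ onto $(-\infty,-\eta)$. Let $I_S$ be the coordinate projection onto a set $S$.

**Lemma 5.2.** Let $M$ be tame and $|S|\le n^{0.1}$. Suppose every component induced on the $R$-neighborhood $S'$ of $S$ has at most one cycle. Then $\|\mathsf PI_S\|\le\omega$ for large $n$.

*Proof.* By (5.1), the principal submatrix of $H=H_{\mathcal E}$ on $S'$ has spectrum in $[0,C\log n]$. Let $f$ be the Chebyshev polynomial of degree $R$ rescaled to this interval. Then $\|f(H)I_S\|\le1$, because walks of length $R$ from $S$ stay in $S'$. On $(-\infty,-\eta]$ we have $|f|\ge\exp\{c(\log n)^{1/6}\}$.

Since $|S'|\le n^{0.1+o(1)}$, the Frobenius norm gives
$$\|FI_{S'}\|\le\{|S'|\,n^{-0.8}(\log n)^3\}^{1/2}\le n^{-1/3}.\tag{5.3}$$
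Now expand $M^p-H^p=\sum_{i<p}M^{p-1-i}FH^i$ for $p\le R$. The coefficients of $f$ are at most $C^R$, and $(C\log n)^{3R}=n^{o(1)}$. Hence $\|(f(M)-f(H))I_S\|=o(1)$. It follows that $\|\mathsf PI_S\|\le2\exp\{-c(\log n)^{1/6}\}\le\omega$. ∎

**Lemma 5.3.** Let $M$ be tame, let $\mathcal E$ have no cycle of length at most $4R+2$, and let $u,v$ be at distance greater than $4R+1$. For large $n$, every $z$ with $\mathsf Pz=0$ satisfies
$$z^TMz\ge\tau(z_u^2+z_v^2)-2\eta\|z\|^2 .$$

*Proof.* We use the IMS localization formula. Take $\|z\|=1$ and put
$$\theta_w=\tfrac\pi2\min\{\operatorname{dist}(w,\{u,v\})/R,\,1\},\qquad z'_w=z_w\cos\theta_w,\qquad z''_w=z_w\sin\theta_w.$$
Along an edge $ww'$ we have $1-\cos(\theta_w-\theta_{w'})\le C/R^2$. Therefore
$$z^THz=z'^THz'+z''^THz''+O(R^{-2}\log n),$$
and the error is $o(1)$.

The vector $z'$ is supported on two nonadjacent trees rooted at $u$ and $v$. So (5.1) gives $z'^THz'\ge\tau(z_u^2+z_v^2)$.

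The vector $z-z''$ is supported on the $R$-neighborhood $S$ of $\{u,v\}$, to which Lemma 5.2 applies. Thus $\|\mathsf Pz''\|\le\omega$, which gives $z''^TMz''\ge-\eta-\|M\|\omega^2$. Also $z^TFz=z''^TFz''+o(1)$ by (5.3). Adding these estimates proves the lemma. ∎

### 5.2. Inserting all the edges

Let $\mathrm{vol}_a$ be the total degree of class $a$ in the core, and let $e_{ab}=\sum_{z_u=a,\,z_v=b}A_{uv}$. For $z_u=a$ and $z_v=b$, put
$$\bar A_{uv}=\frac{d_ud_v\,e_{ab}}{\mathrm{vol}_a\mathrm{vol}_b}.$$

**Lemma 5.4.** W.h.p., $\bar M:=\tau I+D-rA+(\tau/r)\bar A\succeq-6\eta I$.

*Proof.*

*Step 1: an urn description of the core.* Given the labels, put $p_{uv}=B_{z_uz_v}/n$ and $\varrho_{uv}=p_{uv}/(1-p_{uv})$, including $u=v$. Draw a Poisson number, with mean $\frac12\sum_{u,v}\varrho_{uv}$, of independent ordered pairs, each with law proportional to $\varrho_{uv}$. The resulting multigraph is simple with probability bounded away from zero. Conditioned on being simple, it is the blockmodel.

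Let $\mathcal G$ be the event that the multigraph is simple and its core has the following properties:

- it has maximum degree at most $\log n$, it has $m\le Cn$ edges, and every $\mathrm{vol}_a\ge cn$;
- at most $n^{0.1}$ nodes lie on cycles of length at most $4R+2$;
- no connected subgraph with at most $20R$ nodes has more edges than nodes.

These properties hold w.h.p. in the blockmodel. The first follows from Lemma 2.2 and a binomial tail bound. The other two follow from first moments, which are at most $C^R$ and $C^R/n$. It therefore suffices to show, in the multigraph, that $\mathcal G$ and the failure of the lemma occur together with probability $o(1)$.

List the core edges in order of appearance as $(u_s,v_s)$, $s\le m$. We use two descriptions of this list.

(A) Given the labeled multigraph, the order is uniformly random.

(B) Let $\mathcal F_0$ record the labels, all pairs outside the core, the positions of the core pairs, the core degrees, and the classes of every $u_s$ and $v_s$. Given $\mathcal F_0$, the endpoints are drawn without replacement from $K$ urns. Urn $a$ initially holds $d_u$ copies of each core node $u$ of class $a$.

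For (B), note that permuting core endpoints within a class preserves the probability of the sequence. It also preserves the node set of the core: degrees inside that set are unchanged, and the nodes outside it can be deleted in the same order. This is the usual conditional uniformity of cores [19].

Write $j=m-s+1$ for the number of edges remaining before step $s$. We run only the steps with $j\ge n^{0.9}$, and call the last of them $s_*$. By (A) and Hoeffding's inequality for sampling without replacement, on $\mathcal G$ we have w.h.p., for all these steps and all $a$,
$$\text{size of urn }a=(1+O(n^{-0.4}))\,(j/m)\,\mathrm{vol}_a .\tag{5.4}$$
Both (5.4) and the first property in $\mathcal G$ are determined by $\mathcal F_0$. In Step 2 we condition on a value of $\mathcal F_0$ for which they hold.

*Step 2: the potential.* Start from the empty edge set $\mathcal E_0$. Accept the $s$th edge if its endpoints are at distance greater than $4R+1$ in $\mathcal E_{s-1}$, and let $\mathcal E_s$ be the set of edges accepted so far. Then $\mathcal E_s$ has no cycle of length at most $4R+2$.

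Let $X_s$ be the adjacency matrix of the $s$th edge if it is accepted, and zero otherwise. Let $\mathcal F_s$ be generated by $\mathcal F_0$ and the first $s$ edges. Put
$$Y_s=E[X_s\mid\mathcal F_{s-1}],\qquad M_s=H_{\mathcal E_s}+\frac\tau r\sum_{i\le s}Y_i .$$
By (B), the entries of $Y_s$ are at most $C(\log n)^2/j^2$, and its row sums are at most $C\log n/j$. Summing over $j\ge n^{0.9}$ shows that every $M_s$ is tame.

Let $\mathsf P$ be the projection associated with $M_{s-1}$, and write $x=y+z$ with $y=\mathsf Px$. If the edge is accepted, Lemma 5.3 and (5.2) give
$$x^TM_{s-1}x+h_{u_sv_s}(x)\ge y^TM_{s-1}y-\frac\tau r\,y^TX_sy-2\eta\|z\|^2 .$$
If it is rejected, the same bound holds without the term $h_{u_sv_s}(x)$. Since $\|Y_s\|=o(1)$, we also have
$$\frac\tau r\,x^TY_sx\ge\frac\tau r\,y^TY_sy-C\|Y_s\|^2\|y\|^2-2\eta\|z\|^2 .$$
Together these give
$$M_s\succeq\mathsf P\Big(M_{s-1}-\frac\tau r(X_s-Y_s)-C\|Y_s\|^2I\Big)\mathsf P-4\eta(I-\mathsf P).\tag{5.5}$$

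Put $\beta=(\log n)^2$, $\Phi_s=\operatorname{tr}e^{-\beta M_s}$ and $W=\beta(\tau/r)\mathsf P(X_s-Y_s)\mathsf P$. By (5.5), monotonicity of the trace exponential, and the Golden–Thompson inequality on the range of $\mathsf P$,
$$\Phi_s\le e^{C\beta\|Y_s\|^2}\operatorname{tr}\big(\mathsf Pe^{-\beta M_{s-1}}e^W\big)+ne^{4\beta\eta}.$$

For an accepted edge, apply Lemma 5.2 with $S=\{u_s,v_s\}$. It gives
$$\|\mathsf PX_s\mathsf P\|\le\omega^2,\qquad(\mathsf PX_s\mathsf P)^2\preceq\omega^2\,\mathsf PI_S\mathsf P.$$
In particular $\|W\|\le1$, so $e^W\preceq I+W+W^2$. Given $\mathcal F_{s-1}$, the matrix $W$ has mean zero, and each node is an endpoint with probability at most $C\log n/j$. Hence
$$E[W^2\mid\mathcal F_{s-1}]\preceq C\beta^2\omega^2\frac{\log n}{j}\,\mathsf P .$$
We conclude that
$$E[\Phi_s\mid\mathcal F_{s-1}]\le e^{\delta_s}\Phi_{s-1}+ne^{4\beta\eta},\qquad\delta_s=C\beta\frac{(\log n)^2}{j^2}+C\beta^2\omega^2\frac{\log n}{j}.$$
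Since $\sum_s\delta_s=o(1)$ and $\Phi_0\le n$, we get $E[\Phi_{s_*}\mid\mathcal F_0]\le Cn^2e^{4\beta\eta}$. By Markov's inequality,
$$M_{s_*}\succeq-5\eta I\tag{5.6}$$
except with conditional probability at most $Cn^2e^{-\beta\eta}=o(1)$.

*Step 3: the compensator.* Now condition on a labeled multigraph in $\mathcal G$, and let $x$ be a unit vector determined by it. We claim that
$$\sum_{s\le s_*}x^TY_sx=x^T\bar Ax+o_P(1).\tag{5.7}$$

Let $\gamma_{a,s}$ be the probability vector giving the composition of urn $a$ before step $s$. Let $a,b$ be the classes of the endpoints of the $s$th edge. Each node has only $n^{o(1)}$ partners that would cause a rejection. Drawing twice from the same urn changes the remaining probabilities by a factor $1+O(1/j)$. Thus
$$\|Y_s-\gamma_{a,s}\gamma_{b,s}^T-\gamma_{b,s}\gamma_{a,s}^T\|\le n^{o(1)}/j^2,$$
and these errors sum to $o(1)$.

Put $\bar x_a=\sum_{z_u=a}d_ux_u/\mathrm{vol}_a$, so that $|\bar x_a|\le n^{-1/2+o(1)}$. By (A), the sum of $x$ over the contents of urn $a$ has mean $(j/m)\mathrm{vol}_a\bar x_a$ and variance at most $2(j/m)\log n$. Hence, restricted to the event (5.4), the difference $\langle x,\gamma_{a,s}\rangle-\bar x_a$ has $L^2$ norm at most $n^{-0.9+o(1)}$.

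Replacing each $\langle x,\gamma_{a,s}\rangle$ by $\bar x_a$ therefore changes the sum by $O_P(n^{-0.4+o(1)})$. Adding the terms $2\bar x_a\bar x_b$ for the steps after $s_*$ changes it by at most $n^{-0.1+o(1)}$. The sum of $2\bar x_a\bar x_b$ over all core edges is $x^T\bar Ax$, which proves (5.7).

*Step 4: the omitted edges.* Suppose that on $\mathcal G$ the matrix $\bar M$, which is tame, has a unit eigenvector $x$ with eigenvalue below $-6\eta$. Choose $x$ as a function of the labeled graph.

Every rejected edge lies on a cycle of length at most $4R+2$. Let $S$ be the set of nodes on such cycles. On $\mathcal G$, the $R$-neighborhoods of distinct short cycles are nonadjacent, and each contains only one cycle. Lemma 5.2 applied to $\bar M$ gives $\|I_Sx\|\le\omega$. So the rejected edges contribute $O(\omega^2\log n)$ to $\sum|h_{uv}(x)|$.

By (A), the edges after step $s_*$ contribute $O(n^{-0.1}\log n)$ to this sum in expectation. Together with (5.7), this gives
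$$x^TM_{s_*}x=x^T\bar Mx+o_P(1)\le-6\eta+o_P(1).$$
This contradicts (5.6) outside an event of probability $o(1)$. ∎

*Proof of Proposition 5.1.* Multiply the inequality of Lemma 5.4 by $t$, and use the identity $t(\tau+d_u)=\rho d_u-c_0(d_u-k)$. Since $\eta$ is arbitrary,
$$\pm A\preceq\rho D-c_0(D-kI)\pm(1-t^2)\bar A+o_P(1)I .$$
By Lemma 2.2, $\mathrm{vol}_a/\sum_ud_u\to\pi_a$ and $e_{ab}/\sum_ud_u\to\pi_aT_{ab}$. Hence $D^{-1/2}\bar AD^{-1/2}=\sum_j\nu_jw_jw_j^T+o_P(1)$ in operator norm. Conjugate the inequality by $D^{-1/2}$, and note that $(d_u-k)/d_u\ge1/(k+1)$ when $d_u>k$. ∎

## 6. Analysis of the informative spectrum

In Sections 6.1 and 6.2 we take $\lambda\in[\rho,2]$. All constants there depend only on $k$ and $d$.

### 6.1. The Green's function at the edge

Give a walk on $\mathcal T$ the weight $\prod(\lambda d_w)^{-1}$, where the product is over the nodes it visits, with multiplicity. Let $G_\lambda(u,v)$ be the total weight of walks from $u$ to $v$. Then
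$$\sum_{p\ge0}\lambda^{-p-1}\tilde A^p(u,v)=\sqrt{d_ud_v}\,G_\lambda(u,v).\tag{6.1}$$

For $v\ne o$, let $g_v$ be the total weight of walks from $v$ to itself that stay in the branch of descendants of $v$. It is the increasing limit, under truncation at large depth, of the recursion
$$g_v=\Big(\lambda d_v-\sum_{w\text{ child of }v}g_w\Big)^{-1}.\tag{6.2}$$
Its law is that of $g$. Since $\lambda d_v-(d_v-1)t\ge c_0d_v+t\ge1/t$, induction gives
$$\frac1{\lambda d_v}\le g_v\le\frac1{c_0d_v+t}\le t,\qquad V\ge c_0Z_2+2t\ge t+\frac1t .\tag{6.3}$$

Consider a path $o=v_0,\dots,v_\ell$. Eliminating the branches off the path by Schur complements, first in a finite truncation and then in the limit, gives
$$G_\lambda(v_0,v_\ell)=\frac1{[U_0,\dots,U_\ell]},\qquad U_i=\lambda d_{v_i}-\sum_{w\sim v_i,\ w\text{ off the path}}g_w .\tag{6.4}$$

The determinants satisfy
$$[U_0,\dots,U_\ell]=[U_0,\dots,U_i]\,[U_{i+1},\dots,U_\ell]\,(1-xy),\tag{6.5}$$
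where
$$x=\frac{[U_0,\dots,U_{i-1}]}{[U_0,\dots,U_i]},\qquad y=\frac{[U_{i+2},\dots,U_\ell]}{[U_{i+1},\dots,U_\ell]},$$
and the empty determinant is one. Suppose the interior entries are at least $t+1/t$ and the two end entries are at least $1/t$. Then the recursion $x\mapsto1/(U-x)$ shows that $0<x,y\le t$. So the factor $1-xy$ lies in $[1/2,1]$.

It follows that $a_\ell a_p\le a_{\ell+p}\le2a_\ell a_p$. By Fekete's lemma the limit defining $\Gamma$ exists, and
$$a_\ell\le(\Gamma/\kappa)^\ell\le2a_\ell .\tag{6.6}$$
The same recursion gives $\prod(V_i-t)\le[V_1,\dots,V_\ell]\le\prod V_i$, and so
$$\kappa\,E\frac1V\le\Gamma\le\kappa\,E\frac1{V-t}.\tag{6.7}$$

Finally, $1/[V_1,\dots,V_\ell]$ is a sum of weights of walks that make at least $\ell$ visits. Thus $\lambda\Gamma(\lambda)$ is nonincreasing, and $\Gamma$ is strictly decreasing.

The next lemma is the reason for the jump. It fails on the $k$-regular tree, where $\Gamma$ has a square-root singularity at $\rho$.

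**Lemma 6.1.** There is a constant $C_*$ such that, for $\rho\le\lambda<\lambda'\le2$,
$$0<\log\Gamma(\lambda)-\log\Gamma(\lambda')\le C_*(\lambda'-\lambda).$$
Moreover, $\Gamma(\rho)^2<\kappa$.

*Proof.*

*Step 1: square summability up to the edge.* Work in a single branch, whose top node has degree $Z_1$ and depth zero. Put $s_v=g_v/t\in(0,1]$. In this proof, sums over $w$ run over the children of $v$. By (6.2) and $\lambda\ge\rho$,
$$\frac1{s_v}\ge1+t^2\Big\{\frac{k-2}{k}(d_v-k)+\sum_w(1-s_w)\Big\}.\tag{6.8}$$
Since $(k-2)/k\ge1/3$, it follows that
$$\begin{aligned}g_v^2\sum_w(2-s_w)&=s_v^2\Big(1+t^2\Big\{d_v-k+\sum_w(1-s_w)\Big\}\Big)\\&\le s_v^2\Big(\frac3{s_v}-2\Big)=(2-s_v)-2(1-s_v)^2 .\end{aligned}$$
Let $\Omega_v$ be the product of $g^2$ over the strict ancestors of $v$ in the branch. Multiply the last inequality by $\Omega_v$ and sum over successive generations. The sum telescopes, giving
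$$\sum_v\Omega_v(1-s_v)^2\le1 .\tag{6.9}$$

For $v$ at depth $\ell\ge1$ we have $\Omega_v=[U_1,\dots,U_{\ell-1},U_\ell-g_v]^{-2}$. Here $U_i$ is $\lambda$ times the degree of the $i$th ancestor, minus the sum of $g$ over its children off the path. Put $\Omega_v^0=[U_1,\dots,U_\ell]^{-2}$, with $\Omega_v^0=1$ at depth zero. As in (6.5),
$$\Omega_v^0\le\Omega_v\le4\Omega_v^0 .$$
The variable $\Omega_v^0$ does not depend on the branch at $v$. Taking expectations in (6.9) therefore gives
$$E(1-g/t)^2\cdot E\sum_v\Omega_v^0\le1 .$$

By (6.8), $1-s_v\ge1/(3k)$ whenever $d_v>k$, and this event has positive probability. Hence, uniformly in $\lambda\ge\rho$,
$$E\sum_v\Omega_v\le\frac{36k^2}{P(Z_1>k)} .\tag{6.10}$$

Summing over paths biases the degree of each ancestor from $Z_1$ to $Z_2$. So generation $\ell$ contributes
$$\kappa^\ell E[V_1,\dots,V_\ell]^{-2}\ge\kappa^\ell a_\ell^2\ge\tfrac14(\Gamma^2/\kappa)^\ell$$
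to $E\sum_v\Omega_v^0$. Since the sum is finite, $\Gamma(\rho)^2<\kappa$.

*Step 2: changing $\lambda$ in one branch.* Let primes denote quantities at $\lambda'$ on the same tree, and put $\delta=\lambda'-\lambda$. By (6.2),
$$0\le g_v-g_v'\le g_v^2\Big(\delta d_v+\sum_w(g_w-g_w')\Big).$$
Iterate this in a finite truncation and pass to the limit. Since $g_v^2d_v\le t/c_0$, the difference at the top node is at most $\delta(t/c_0)\sum_v\Omega_v$. By (6.10), $E(g-g')\le C\delta$. Therefore $V'\ge V$ and $E(V'-V)\le C\delta$.

*Step 3: changing $\lambda$ along a path.* The derivative of $\log[V_1,\dots,V_\ell]$ in $V_i$ is $1/(V_i-x-y)$, for some $x,y\in[0,t]$. It is therefore at most $c_1=1/(t^{-1}-t)$, and
$$\frac1{[V_1',\dots,V_\ell']}\ge\frac{\exp\{-c_1\sum_i(V_i'-V_i)\}}{[V_1,\dots,V_\ell]} .$$

Let $\hat E$ denote expectation under the law tilted by the density $1/(a_\ell[V_1,\dots,V_\ell])$. Apply (6.5) on both sides of position $i$, and use $a_\ell\ge a_{i-1}a_1a_{\ell-i}$. This gives
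$$\hat E(V_i'-V_i)\le\frac4{a_1}E\frac{V'-V}{V}\le C\delta,$$
where we used $a_1\ge1/(2EZ_2)$. Jensen's inequality under $\hat E$ now yields $a_\ell(\lambda')\ge a_\ell(\lambda)e^{-C_*\delta\ell}$. Take $\ell$th roots and let $\ell\to\infty$. ∎

### 6.2. The spectral measure of the labels

**Lemma 6.2.** We have $\Gamma(1)=1$. For $b\in\{0,1/2\}$ and $0\le\nu\le1$, the following hold.

(i) If $\nu<\nu_c$, then $\mu_\nu^b$ gives no mass to $\{|x|\ge\rho\}$.

(ii) If $\nu=\nu_c$, then $\mu_\nu^b$ is supported on $[-\rho,\rho]$.

(iii) If $\nu>\nu_c$, then $\mu_\nu^b(\{\Lambda(\nu)\})\ge q_0$, where $q_0>0$ depends only on $k$ and $d$.

*Proof.* The moments $m_p$ in (4.1) are nonnegative. By (6.1),
$$\Psi(\lambda):=\sum_p\lambda^{-p-1}m_p=\sum_{\ell\ge0}\nu^\ell\,E\sum_{|v|=\ell}(d_od_v)^{b+1/2}G_\lambda(o,v).$$
The term $\ell=0$ is bounded, because $G_\lambda(o,o)\le1/(c_0d_o)$.

For $\ell\ge1$, the expected sum over paths equals $(EZ_0)\kappa^{\ell-1}$ times an expectation over a single path. On that path the two endpoints have degree law $Z_1$, the interior nodes have degree law $Z_2$, and all side branches are independent. So in (6.4) the end entries are copies of $1/g$, and the interior entries are copies of $V$.

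Split off the two end entries by (6.5), and use (6.3) and (6.6). We obtain
$$c\,\nu\sum_{\ell\ge0}(\nu\Gamma(\lambda))^\ell\le\Psi(\lambda)\le C+C\nu\sum_{\ell\ge0}(\nu\Gamma(\lambda))^\ell .\tag{6.11}$$

For $\nu=1$ and $b=1/2$, every moment equals $EZ_0$. So $\Psi(\lambda)$ is finite exactly when $\lambda>1$. By (6.11) and the continuity of $\Gamma$, we get $\Gamma(1)=1$.

In general, if $\nu\Gamma(\lambda)<1$, then $\Psi(\lambda)<\infty$. Hence $m_{2p}/\lambda^{2p}\to0$, and $\mu_\nu^b$ gives no mass to $\{|x|\ge\lambda\}$. This proves (i) and (ii).

In case (iii), the same argument shows that the support lies in $[-\Lambda,\Lambda]$, where $\Lambda=\Lambda(\nu)$. So $\Psi(\lambda)=\int(\lambda-x)^{-1}d\mu_\nu^b(x)$ for $\lambda>\Lambda$. By dominated convergence, (6.11) and Lemma 6.1,
$$\mu_\nu^b(\{\Lambda\})=\lim_{\lambda\downarrow\Lambda}(\lambda-\Lambda)\Psi(\lambda)\ge c\,\nu\liminf_{\lambda\downarrow\Lambda}\frac{\lambda-\Lambda}{1-\Gamma(\lambda)/\Gamma(\Lambda)}\ge\frac{c\,\nu_c}{C_*}.\qquad∎$$

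**Remark.** For $b=1/2$ we have $m_p=E[d_o\,\nu^{|X_p|}]$, where $X_p$ is simple random walk on $\mathcal T$. So $\Lambda(\nu)$ is the exponential rate of a Laplace transform of the distance traveled by the walk. The corresponding large deviations were studied by Dembo, Gantert, Peres and Zeitouni [8].

### 6.3. Derivation of the threshold and the jump

*Proof of Theorems 3.1 and 3.2.* Define $q(\nu)=\mu_\nu^0(\{\Lambda(\nu)\})$. Theorem 3.2 is then Lemma 6.2(iii). We treat positive eigenvalues. Negative ones are handled in the same way, using reflection and the other sign in Proposition 5.1.

*Part (a).* Let $J_+=\{j:\nu_j>\nu_c\}$. Fix $\varepsilon>0$ with $\rho+2\varepsilon<\min_{j\in J}|\Lambda(\nu_j)|$. Let $\mathcal O$ be the span of the eigenvectors with eigenvalue above $\rho+\varepsilon$.

If $0<\nu_j\le\nu_c$, the projection of $w_j$ onto $\mathcal O$ tends to zero, by Lemmas 4.1 and 6.2. So a unit vector in $\mathcal O$ orthogonal to all $w_j$ with $j\in J_+$ would have $x^T\tilde Ax\le\rho+o_P(1)$, by Proposition 5.1. Hence $\dim\mathcal O\le|J_+|$ w.h.p.

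For $j\in J$, let $f_j$ be a continuous function with values in $[0,1]$, equal to one near $\Lambda(\nu_j)$ and supported in a small interval around it. By Lemmas 4.1 and 6.2, the vectors $f_j(\tilde A)\sigma_j/\sqrt N$ are asymptotically orthogonal, with squared norms at least $q_0-o_P(1)$. So each interval contains at least as many eigenvalues as the multiplicity of the corresponding $\nu_j$.

This matches the upper bound on $\dim\mathcal O$. Since $\varepsilon$ and the intervals can be arbitrarily small, and by Lemma 4.2, part (a) follows.

*Part (b).* By (a), $f_j(\tilde A)$ is w.h.p. the projection onto the eigenvectors whose eigenvalues converge to $\Lambda(\nu_j)$. The limit of $\|f_j(\tilde A)\sigma_j\|^2/N$ therefore does not change as the support of $f_j$ shrinks. By Lemma 4.1 it equals $q(|\nu_j|)$.

The vectors $f_i(\tilde A)\sigma_i/\sqrt N$, $i\in J$, form an asymptotically orthogonal basis of the range of $\Pi_{|J|}$. By Lemma 4.1, $\sigma_j/\sqrt N$ is asymptotically orthogonal to those with $i\ne j$. This gives both limits in (b).

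*Part (c).* Let $x$ be a unit eigenvector with eigenvalue $\lambda=\rho+o_P(1)$. Put
$$y=-\sum_{j\in J_+}\langle x,w_j\rangle\frac{f_j(\tilde A)w_j}{\|f_j(\tilde A)w_j\|^2}\in\mathcal O .$$
By Lemmas 4.1 and 6.2(iii) with $b=1/2$, we have $\|y\|=O_P(1)$ and $\langle x+y,w_j\rangle\to0$ for $j\in J_+$. By Lemma 6.2(i), the same limit holds when $0<\nu_j<\nu_c$. No $\nu_j$ equals $\nu_c$, so this covers all positive $\nu_j$.

Apply Proposition 5.1 to $x+y$. Since $x\perp\mathcal O$, we get
$$\lambda+(\rho+\varepsilon)\|y\|^2\le\rho(1+\|y\|^2)-\frac{c_0}{k+1}\sum_{d_u>k}(x_u+y_u)^2+o_P(1).$$
Thus $\|y\|\to0$ and $\sum_{d_u>k}x_u^2\to0$.

Let $x'$ and $A'$ be the restrictions of $x$ and $A$ to the nodes of degree $k$. The eigenvalue equation gives $\|(A'/k-\lambda I)x'\|\to0$. A finite tree with maximum degree at most $k$ has spectral radius strictly below $2\sqrt{k-1}$. So for every fixed $s$, the tree components of $A'$ with at most $s$ nodes carry a vanishing share of $\|x\|^2$.

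It remains to show that the other components contain few nodes. In $\mathcal T$, a cluster of nodes of degree $k$ is a branching process with binomial offspring of mean
$$(k-1)P(Z_1=k)=d\,P(\mathrm{Po}(\xi)=k-2).$$
This is the derivative of $x\mapsto dP(\mathrm{Po}(x)\ge k-1)$ at its largest fixed point, so it is at most one. The clusters are therefore almost surely finite. By Lemma 2.2, the limiting fraction of nodes in the other components tends to zero as $s\to\infty$. Letting $s$ grow slowly with $n$ proves localization.

Finally, a localized unit vector has $\ell^1$ norm $o_P(\sqrt N)$, so it contributes $o_P(1)$ to every $Q_j(L)$. ∎

### 6.4. Large degrees and classification error

*Proof of Theorem 3.3.* The lower bound is Lemma 6.1. The upper bound follows from $\rho\Gamma(\rho)\ge\Gamma(1)=1$.

Now let $d\to\infty$. Markov's inequality gives $d_k^*\ge k-1$. So it suffices to consider sequences along which $k/d\to\theta\in[0,1]$. Then $1/(\rho^2d)\to\theta/4$.

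We first show that $\xi/d\to1$. Put $\psi(x)=dP(\mathrm{Po}(x)\ge k-1)$, fix $\varepsilon>0$, and take $d$ large.

- If $k\le(1-2\varepsilon)d$, then $\psi((1-\varepsilon)d)\ge(1-\varepsilon)d$. Hence $\xi\ge(1-\varepsilon)d$.
- Otherwise, $\psi(x)\le xd\,P(\mathrm{Po}(x)\ge k-2)<x$ for all $0<x\le(1-3\varepsilon)d$. Hence $\xi>(1-3\varepsilon)d$.

The conditioning events defining $Z_1$ and $Z_2$ have probability at least $\xi/d\to1$. Therefore $\kappa/d\to1$. Also, for $i=1,2$, the ratio $d/Z_i$ tends to one in probability and is bounded in $L^2$.

Take $\lambda=\rho$ and put $y=\rho dg$. By (6.3), $y\le4d/Z_1$ and $y\le2d/k$. Pass to a subsequence along which $Ey\to\bar y$. The recursion and Chebyshev's inequality give
$$\frac1y=\frac{Z_1}d-\frac1{\rho^2d}\cdot\frac1d\sum_{i=1}^{Z_1-1}y_i\to1-\frac{\theta\bar y}4$$
in probability. By uniform integrability, $\bar y(1-\theta\bar y/4)=1$. The bound $\theta\bar y\le2$ selects the root
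$$\bar y=\frac2{1+\sqrt{1-\theta}}.$$

In the same way, $\rho d/V$ and $\rho d/(V-t)$ converge to $\bar y$ in $L^1$. By (6.7), $\rho\Gamma(\rho)\to\bar y$, which is the stated formula.

Finally, $d_k^*/k\to1$ by Poisson concentration. So the largest admissible $k$ satisfies $k/d\to1$, and $d\nu_c^2\to1$. ∎

*Proof of Corollary 3.5.* Multiply the rows of $(\tilde u_1,\tilde u_2)$ by $\sqrt N$. The first coordinate is proportional to $\sqrt{d_u}$. Call the second coordinate $x_u$, and write $\sigma=\sigma_2\in\{\pm1\}^N$.

(i) By localization, $N^{-1}\sum|x_u|\to0$. We argue along subsequences. If one cluster has $o(N)$ nodes, the error tends to $1/2$.

Otherwise both cluster centers have second coordinate $o(1)$. The between-cluster variance then comes from the first coordinate, up to $o(1)$. So the limiting proportions in which each degree is assigned to the clusters form an optimal 2-means partition of the law of $\sqrt{Z_0}$.

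Such a partition cannot split an atom. A split atom would be equidistant from the two centers, and moving it entirely to one side and recomputing the centers would strictly lower the cost. Hence, apart from $o(N)$ nodes, the partition depends only on degree. Degree and label are independent in $\mathcal T$, so the error tends to $1/2$.

(ii) Write $q=q(|\nu|)$, and choose the sign of $x$ so that $\langle x,\sigma\rangle/N\to\sqrt q$. Label $u$ by the sign of $x_u-\zeta_u$, where the $\zeta_u$ are independent and uniform on $[-s,s]$.

The expected label is $x_u$ truncated to $[-s,s]$ and divided by $s$. Truncation changes $x_u$ by at most $x_u^2/(4s)$. So the average product of the assigned and true labels is at least
$$\frac{\sqrt q}{s}-\frac1{4s^2}-o_P(1).$$
For $s=1/(2\sqrt q)$ this equals $q-o_P(1)$. The second assertion follows from Theorem 3.3.

(iii) By Lemma 2.2,
$$\int(\lambda-\nu)^2d\mu_\nu^0(\lambda)=(1-\nu^2)\,E\sum_{v\sim o}\frac1{d_od_v}+\nu^2E\Big(\sum_{v\sim o}\frac1{\sqrt{d_od_v}}-1\Big)^2 .$$
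This tends to zero as $d\to\infty$. Outside $[-\rho,\rho]$, the measure $\mu_\nu^0$ has mass only at $\Lambda(\nu)$, by the proof of Theorem 3.1(b). Hence $q(|\nu|)\to1$.

So the rows are within mean squared distance $\delta$ of the points $(1,\sigma(u))$, where $\delta\to0$ in the iterated limit. By optimality and the triangle inequality, the assigned 2-means centers are within mean squared distance $4\delta$ of those points. The fraction of misclassified nodes is then $O(\delta)$. ∎

## 7. Summary and discussion

When degrees grow faster than $\log n$, normalization changes the within-class variance by a constant factor [22]. At bounded degree its effect is qualitative. Removing low-degree nodes never repairs the leading eigenvectors of $A$, because their eigenvalues are driven to infinity by nodes of large degree. Normalization moves the obstruction to the nodes of smallest degree, where pruning controls it. The two steps together give a sharp and discontinuous threshold, which approaches the Kesten–Stigum threshold on the deepest core as $d$ grows.

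Several questions remain open.

- We assumed equal expected degrees. The proof of Lemma 5.4 uses this only to ensure that each class has linear volume in the core. Section 6 uses it essentially, through (2.1).
- We have not described the edge eigenvectors when some $|\nu_j|$ equals $\nu_c$.
- Below the threshold, we showed that correlation vanishes and that 2-means fails. We have not excluded that the signs of the very small entries of a localized eigenvector carry information about the classes.
- All results take $n\to\infty$ with $d$ fixed. They do not explain why removing only nodes of degree one was enough for the finite networks in [22].
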